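# A note on order reversal in the multiplicative gamma posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative gamma process is meant to push redundant factors to the last columns of a loading matrix. This note shows that, for any fixed shape hyperparameters, the posterior of the truncated process does the opposite once the loading variance of the weakest true factor exceeds an explicit constant. The first columns are emptied and the signal moves to the last ones. The constant is sharp. The result assumes finitely many dense Gaussian factors, a fixed or slowly growing truncation, a sample size $p^{\alpha+o(1)}$ in dimension $p$ with $\alpha>1$ not an odd integer, and local scales with enough degrees of freedom.

*Keywords:* Factor model; Metastability; Multiplicative gamma process; Phase transition; Stochastic order.

## 1. Introduction

Overcomplete factorizations spare the statistician the choice of a model dimension. One includes more components than the data need and relies on the prior to switch off the surplus. In factor analysis this is often done with priors whose shrinkage grows with the column index of the loading matrix. Examples are the multiplicative gamma process (Bhattacharya and Dunson, 2011), the cumulative shrinkage process (Legramanti et al., 2020), generalized infinite factorizations (Schiavon et al., 2022) and $L_{1/2}$ shrinkage (Liu et al., 2026); see Grushanina (2023) for a review. The leading columns are expected to hold the signal, and the trailing ones to be disposable.

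The guarantees of ordering in these papers concern the prior. For the multiplicative gamma process, Durante (2017) showed that the condition originally proposed on the hyperparameters does not make the column variances stochastically decreasing. He also argued that the mass near zero still increases with the column index, and recommended hyperparameters for which this holds on wide intervals.

Posterior theory has addressed other questions. These include covariance estimation (Pati et al., 2014), the number of factors under spike-and-slab priors (Ohn and Kim, 2022) and the magnitude of the loadings (Ma and Liu, 2022). Redundant components are known to vanish in suitably specified overfitted mixtures (Rousseau and Mengersen, 2011) and under empirical Bayes spectral shrinkage (Mauri and Dunson, 2026). I know of no result that says *which* columns the multiplicative gamma posterior empties.

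This note determines how far the prior ordering carries over to the posterior, for dense Gaussian factors and a sample size polynomially larger than the dimension. Under the conditions of Section 3, the answer depends on the scale of the data and not on the shape hyperparameters. Below an explicit threshold the active columns come first. Above it they come last, with posterior probability exponentially close to one. The result covers the complete truncated model, with local scales and unknown idiosyncratic variances. Section 4 extends the threshold to data with more variables than observations in a simplified model. It also shows that the usual Gibbs sampler can hide the reversal for a superexponential time.

## 2. The multiplicative gamma process and motivations

Let $y=(y_1,\ldots,y_n)$ be independent $\mathrm N_p(0,\Omega)$ vectors with $\Omega=\Lambda\Lambda^{\mathrm T}+\Sigma$. Here $\Lambda$ has columns $\lambda_1,\ldots,\lambda_k$ and $\Sigma=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_p^2)$. The prior $\Pi$ of Bhattacharya and Dunson (2011), truncated at $k$ columns, takes $\sigma_j^{-2}\sim\mathrm{Ga}(a_\sigma,b_\sigma)$ and

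$$
\begin{gathered}
\lambda_{jh}\mid\phi_{jh},\tau_h\sim\mathrm N(0,\phi_{jh}^{-1}\tau_h^{-1}),\qquad \phi_{jh}\sim\mathrm{Ga}(\nu/2,\nu/2),\\
\tau_h=\delta_1\cdots\delta_h,\qquad \delta_1\sim\mathrm{Ga}(a_1,1),\qquad \delta_{h\ge2}\sim\mathrm{Ga}(a_2,1),
\end{gathered}
$$

with all gamma variables independent. Put $\theta_h=1/\tau_h$ and $\tau_0=1$. The value $\nu=\infty$ stands for $\phi_{jh}=1$.

Once the local scales are integrated out, $\tau_h^{1/2}\lambda_{jh}$ has density $f(x)=f(0)e^{-\rho(x)}$. Here $\rho(x)=\frac{\nu+1}2\log(1+x^2/\nu)$, or $\rho(x)=x^2/2$ if $\nu=\infty$. Define

$$
g(\lambda,\tau)=\frac12\log\tau-\frac1p\sum_{j=1}^p\rho(\tau^{1/2}\lambda_j),\qquad g_h=g(\lambda_h,\tau_h).
$$

The prior of $\Lambda$ and $\tau$ is then

$$
f(0)^{pk}\exp\Big(p\sum_hg_h-\sum_h\delta_h\Big)\,\mathrm d\Lambda\,\mu(\mathrm d\tau),\qquad \mu(\mathrm d\tau)\propto\tau_1^{a_1-a_2}\tau_k^{a_2}\prod_h\mathrm d\log\tau_h, \tag{1}
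$$

where the omitted constant is $e^{O(k)}$.

The likelihood is unchanged by rotations of $\Lambda$, so the prior selects the orientation, a fact also exploited by Ročková and George (2016). For fixed $k$ and large $a_2$, the event $\theta_1>\cdots>\theta_k$ has prior probability close to one. Yet (1) shows why this need not matter. A large increase in precision from one column to the next has an exponential cost, free of $a_1$ and $a_2$. A large decrease has only a polynomial cost.

A heuristic calculation, not used in the proofs, shows the effect. Take $k=2$ and $\nu=\infty$. Suppose the data pin one column at zero and the other at squared norm $p\theta^0$. Up to polynomial factors, the weights of the intended and the reversed order are

$$
\max_{\tau_1,\tau_2}\ (\tau_1\tau_2)^{p/2}e^{-p\theta^0\tau_1/2-\tau_2/\tau_1}
\qquad\text{and}\qquad
\max_{\tau_1,\tau_2}\ (\tau_1\tau_2)^{p/2}e^{-\tau_1-p\theta^0\tau_2/2}.
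$$

The second divided by the first is $(e\theta^0/4)^{p/2}$. When $\theta^0$ is large, it is cheaper to reach a high precision from $\tau_0=1$ than from the low precision of an active column.

## 3. Order and reversal in the multiplicative gamma posterior

The following conditions are assumed.

**(C1)** The data come from $\Omega^0=\Lambda^0\Lambda^{0\mathrm T}+\Sigma^0$. The matrix $\Lambda^0$ has a fixed number $r\ge1$ of columns and independent entries $\lambda^0_{jh}\sim\mathrm N(0,\theta_h^0)$, for fixed $\theta^0_1\ge\cdots\ge\theta^0_r>0$. The diagonal matrix $\Sigma^0$ has its diagonal entries in a fixed compact subset of $(0,\infty)$.

**(C2)** $p\to\infty$ and $(np)^{1/2}=p^{\beta+o(1)}$, where $\beta>1$ is not an integer.

**(C3)** The number $m=k-r\ge1$ of redundant columns is fixed, or diverges with $k=p^{o(1)}$. Moreover $q=\min(m,\lfloor\beta\rfloor)$ satisfies $q<\nu\le\infty$.

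For example, with the customary $\nu=3$, these conditions allow $k$ of order $\log p$ and $n=p^\alpha$ for any $\alpha\in(1,5)$ other than 3.

Let $F(t)=\mathrm E\{\rho(t^{1/2}z)\}$ with $z\sim\mathrm N(0,1)$. For $0\le s<\nu$, put

$$
L_s=\max_{t>0}\Big\{\frac{s+1}2\log t-F(t)\Big\},\qquad \theta^*=\exp\{2(L_q-L_0)/q\}. \tag{2}
$$

The maximum is attained at the unique solution $t_s$ of $2tF'(t)=s+1$. For $\nu=\infty$ one finds $\theta^*=(q+1)^{1+1/q}/e$, which equals $4/e$ when $q=1$.

For $l=0,\ldots,r$, let $\mathcal H_l=\{l+1,\ldots,l+m\}$. Given a constant $K$, let $\mathcal S_l$ be the event that

$$
\begin{aligned}
&\theta_h\le p^{-1/2}\ \text{ and }\ \|\lambda_h\|^2\le p^{1/2} &&\text{for all } h\in\mathcal H_l,\\
&K^{-1}\le\theta_h\le K\ \text{ and }\ \|\lambda_h\|^2\ge p\theta_r^0/2 &&\text{for all } h\notin\mathcal H_l .
\end{aligned}
$$

Thus $\mathcal S_r$ is the intended configuration. In $\mathcal S_0$, every redundant column precedes every active one.

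**Theorem 1.** *Assume (C1)–(C3), and fix any $a_1,a_2,a_\sigma,b_\sigma,c>0$. For every sufficiently large $K$, the following hold with probability tending to one under the joint law of $\Lambda^0$ and $y$:*

1. $\Pi(\mathcal S_0\cup\cdots\cup\mathcal S_r\mid y)\ge1-e^{-cp}$;
2. $\Pi(\mathcal S_0\mid y)/\Pi(\mathcal S_r\mid y)=(\theta_r^0/\theta^*)^{qp/2}e^{o(p)}$;
3. $\Pi(\mathcal S_l\mid y)=O(p^{-a_2/2})\,\Pi(\mathcal S_r\mid y)$ *for* $0<l<r$.

*In particular, $\Pi(\mathcal S_0\mid y)\to1$ in probability if $\theta_r^0>\theta^*$, and $\Pi(\mathcal S_r\mid y)\to1$ if $\theta_r^0<\theta^*$. The same holds when $\Sigma$ is fixed at $\Sigma^0$.*

The proof never evaluates the marginal likelihood. Lemmas 2 and 3 localize the posterior, and Lemma 4 solves an optimization problem for the prior. Lemma 5 then compares all configurations with one common integral.

Throughout, $C$ is a constant that may change from line to line, and remainders are uniform in the parameters. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms. Let $\Theta^0=\mathrm{diag}(\theta^0_1,\ldots,\theta^0_r)$ and

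$$
\varepsilon=(p/n)^{1/2}k\log p=p^{1-\beta+o(1)},\qquad n\varepsilon^2=pk^2\log^2p=p^{1+o(1)}.
$$

Put $H=(\Sigma^0)^{1/2}\{(\Sigma^0)^{-1/2}\Omega^0(\Sigma^0)^{-1/2}\}^{1/2}$. Then $HH^{\mathrm T}=\Omega^0$, $\|H^{-1}\|\le C$ and $\|H^{-1}\Lambda^0\|\le1$. The matrices $H$ and $H^{-1}$ differ from $(\Sigma^0)^{1/2}$ and $(\Sigma^0)^{-1/2}$, respectively, by matrices of rank at most $r$. Define

$$
d(\Omega,\Omega')=\|H^{-1}(\Omega-\Omega')H^{-\mathrm T}\|_F,\qquad \Delta=n^{-1}\sum_iH^{-1}y_iy_i^{\mathrm T}H^{-\mathrm T}-\mathrm I .
$$

Let $\ell$ be the log-likelihood ratio of $\Omega$ to $\Omega^0$, and let $\mathcal Z(E)=\int_Ee^\ell\,\mathrm d\Pi$.

We work on an event of probability tending to one on which:

- **(a)** $\|\Delta\|+\|\mathrm{diag}\,\Delta\|_F\le C(p/n)^{1/2}$.
- **(b)** $\Lambda^{0\mathrm T}\Lambda^0/p=\Theta^0+o(1)$, and each row of $\Lambda^0$ has squared norm at most $C\log p$.
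- **(c)** $p^{-1}\sum_j\rho\{(\Lambda^0u)_j\}=F(u^{\mathrm T}\Theta^0u)+o(1)$, uniformly for bounded $u$.
- **(d)** For a small constant $\eta>0$ chosen below, some $c_\eta>0$ and all $u$, at most $\eta p$ entries of $\Lambda^0u$ are smaller than $2c_\eta\|u\|$ in modulus.

These are standard Gaussian bounds and uniform laws of large numbers, the last one over the class of slabs in $\mathbb R^r$ (Vershynin, 2018, Chapters 4 and 8).

**Lemma 2.** *If $d(\Omega,\Omega^0)$ and $d(\Omega',\Omega^0)$ are $O(\varepsilon)$, for two covariance matrices of the model, then*

$$
|\ell(\Omega)-\ell(\Omega')|\le Cn\varepsilon\,d(\Omega,\Omega'). \tag{3}
$$

*Let $\mathcal T=\{\max_h|\log\tau_h|\le p^{1/4}\}$ and $\mathcal G_0=\mathcal T\cap\{d(\Omega,\Omega^0)\le\varepsilon\}$. When $\nu=\infty$, include in $\mathcal G_0$ the condition $\max_h\tau_h\|\lambda_h\|^2\le p^{5/4}$. Then $\Pi(\mathcal G_0^c\mid y)\le e^{-p\log p}$.*

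*Proof.* Suppose that $X$ is a diagonal matrix plus a matrix of rank at most $s$. By the Eckart–Young theorem,

$$
\text{the diagonal summand, without its } s \text{ largest entries in modulus, has Frobenius norm at most } \|X\|_F. \tag{4}
$$

Move those $s$ entries to the other summand, which then has rank at most $2s$ and Frobenius norm at most $2\|X\|_F$. By (a), $|\mathrm{tr}(X\Delta)|\le C(sp/n)^{1/2}\|X\|_F$. For $s=O(k)$ this is $o(\varepsilon)\|X\|_F$.

The matrix $\Gamma=H^{\mathrm T}\Omega^{-1}H$ is diagonal plus rank at most $3k$, and

$$
-2\ell/n=\mathrm{tr}(\Gamma-\mathrm I)-\log\det\Gamma+\mathrm{tr}\{(\Gamma-\mathrm I)\Delta\}.
$$

The first two terms have gradient $\mathrm I-\Gamma^{-1}$, which gives (3). Their sum is at least $\min(x,x^2)/C$, where $x=\|\Gamma-\mathrm I\|_F$. Since $d(\Omega,\Omega^0)>\varepsilon$ implies $x>\varepsilon/2$, we get $\ell\le-n\varepsilon^2/C$ in that case. Everywhere, $\ell\le Cn\varepsilon^2$.

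Consider the event that all $\tau_h\in[1,2]$ and all entries of $(\Lambda,\Sigma)$ are within $n^{-2}$ of those of $((\Lambda^0,0),\Sigma^0)$. It has prior probability at least $e^{-Cpk\log p}$, and on it $|\ell|\le1$ by (3). Hence $\{d>\varepsilon\}$ has posterior mass at most $\exp(Cpk\log p-n\varepsilon^2/C)$.

The rest of $\mathcal G_0^c$ has prior mass at most $\exp(-p^{5/4}/3)$, for three reasons.

- If $\log\tau_h>p^{1/4}$, then some $\delta_{h'}$ exceeds $p^2$.
- If $d\le\varepsilon$, all loadings are bounded by $p$. Given $\log\tau_h<-p^{1/4}$, this has probability at most $(Cpe^{-p^{1/4}/2})^p$.
- When $\nu=\infty$, $\tau_h\|\lambda_h\|^2$ is a $\chi^2_p$ variable.

The bound $\ell\le p^{1+o(1)}$ concludes the proof. ∎

Concentration of $\Omega$ does not force the redundant columns to be small, because a single large loading can be offset by a change in $\sigma_j^2$. Such spurious columns are discussed by Frühwirth-Schnatter et al. (2025). The next lemma removes them at a cost of $e^{o(p)}$. Its first step is a conditional version of the usual Markov bound on the posterior numerator (Ghosal and van der Vaart, 2017).

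Let $\mathcal G(t)=\{d(\Omega,\Omega^0)\le t\varepsilon,\ \|\Sigma-\Sigma^0\|_F\le t\varepsilon\}$. For an event $E$, let $E^+$ consist of the parameter values that share $\tau$ with some point of $E$ and whose squared column norms are within $p^{1/4}$ of those of that point.

**Lemma 3.** *There is a constant $c_0$ such that, for any sequence of Borel events $E$ not depending on $y$, with probability tending to one,*

$$
\Pi(E\mid y)\le e^{-p\log p}+e^{o(p)}\,\Pi\{E^+\cap\mathcal G(c_0)\cap\mathcal T\mid y\}.
$$

*Proof.* If $\Sigma$ is fixed at $\Sigma^0$, this follows from Lemma 2. Otherwise, $H^{-1}(\Omega-\Omega^0)H^{-\mathrm T}$ equals $(\Sigma^0)^{-1}(\Sigma-\Sigma^0)$ plus a matrix of rank at most $4k$. By (4), each point of $\mathcal G_0$ admits a set $J$ of $4k$ variables with $\|\Sigma_{-J}-\Sigma^0_{-J}\|_F\le C\varepsilon$. The subscript $-J$ means that these variables are deleted.

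Let $E_J$ be the set of values $(\tau,\Lambda_{-J},\Sigma_{-J})$ of the points of $E\cap\mathcal G_0$ that admit $J$. Let $\ell_{-J}$ be the log-likelihood ratio for the remaining variables. Under the true law, $\mathrm E(e^\ell\mid y_{-J},\Lambda^0)=e^{\ell_{-J}}$. Markov's inequality and a union bound over at most $p^{4k}$ sets give, with probability tending to one,

$$
\mathcal Z(E\cap\mathcal G_0)\le e^{\sqrt p}\sum_J\int_{E_J}e^{\ell_{-J}}\,\mathrm d\Pi. \tag{5}
$$

Let us now restore the deleted rows. Put $N=\Lambda^0_J(\Lambda^0_{-J})^\dagger$, where $\dagger$ denotes the pseudoinverse. By (b), $\|N\|_F\le p^{-1/2+o(1)}$ and $\Lambda^0_J=N\Lambda^0_{-J}$. Complete a point of $E_J$ by setting $\Lambda_J=N\Lambda_{-J}$ and $\Sigma_J=\Sigma_J^0$.

For a generic observation, use the coordinates $x=y_J-Ny_{-J}$ and $\tilde y=(\Omega^0_{-J})^{-1/2}y_{-J}$. The factors cancel in $x$, both under the completed point and under the truth. Therefore

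$$
\mathrm{cov}(x,\tilde y)=-N\Sigma_{-J}(\Omega^0_{-J})^{-1/2},\qquad \mathrm{var}(x)=\Sigma^0_J+N\Sigma_{-J}N^{\mathrm T}.
$$

These differ from their true values by $O(\varepsilon\|N\|_F)$ in Frobenius norm. Also $\|\mathrm{var}(\tilde y)-\mathrm I\|_F\le\varepsilon$, because deleting variables cannot increase $d$. The true covariance of $(x,\tilde y)$ has eigenvalues bounded away from zero and infinity. Hence the completed point lies in $\mathcal G(C)$.

The coefficient matrix and the residual covariance in the regression of $x$ on $\tilde y$ also differ from their true values by $O(\varepsilon\|N\|_F)$, and both have $4k$ rows. By (a), the empirical second moments of $(x,\tilde y)$ are within $C(p/n)^{1/2}$ of the true ones in operator norm. A second-order expansion of the regression log-likelihood gives

$$
|\ell-\ell_{-J}|\le Cn\{(kp/n)^{1/2}\varepsilon\|N\|_F+\varepsilon^2\|N\|_F^2\}=o(p).
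$$

By (3), these conclusions persist if each entry of $\Lambda_J$ and $\Sigma_J$ moves by at most $e^{-p^{1/4}}$. Given $\tau\in\mathcal T$, this box has prior probability at least $\exp(-p^{1/4+o(1)})$. Indeed, it has $O(k^2)$ coordinates, and $\rho(\tau_h^{1/2}\lambda_{jh})\le p^{1/4+o(1)}$ on it. For $\nu=\infty$, this last bound uses $\|N\|^2\tau_h\|\lambda_{-J,h}\|^2\le p^{1/4+o(1)}$.

Finally, $\Omega\preceq2\Omega^0$ before and after the replacement. The rows in $J$ therefore contribute at most $Ck\log p$ to any squared column norm, and the box lies in $E^+$. Each integral in (5) is thus at most $e^{o(p)}\mathcal Z\{E^+\cap\mathcal G(c_0)\cap\mathcal T\}$, for a suitable $c_0$. Lemma 2 accounts for $\mathcal G_0^c$. ∎

Write $\Lambda=\Lambda^0U+W$ with $\Lambda^{0\mathrm T}W=0$, and denote the columns of $U$ and $W$ by $u_h$ and $w_h$. Let $P$ be the projection onto the orthogonal complement of the columns of $\Lambda^0$. Both $(\Lambda^0)^\dagger H$ and $PH$ have bounded norm, and $\Lambda\Lambda^{\mathrm T}-\Lambda^0\Lambda^{0\mathrm T}=(\Omega-\Omega^0)-(\Sigma-\Sigma^0)$. Multiplying this identity on both sides by $(\Lambda^0)^\dagger$, or by $P$, shows that on $\mathcal G(c_0+1)$

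$$
\|UU^{\mathrm T}-\mathrm I\|\le C\varepsilon,\qquad \|W\|^2\le C\varepsilon. \tag{6}
$$

Choose $\zeta>0$ with $\lfloor\beta\rfloor<\beta-\zeta$ and $\beta+4\zeta<\lfloor\beta\rfloor+1$. Set

$$
T=p^{\beta-\zeta},\qquad T'=p^{\beta+4\zeta},
$$

so that $\varepsilon T=p^{1-\zeta+o(1)}$. For some $\kappa>0$, every column $\lambda=\Lambda^0u+w$ allowed by (6) satisfies

$$
\tfrac12\log\tau-C\tau\|\lambda\|^2/p\le g(\lambda,\tau)\le\tfrac12\log\tau, \tag{7}
$$

$$
g(\lambda,\tau)\le\tfrac12\log\tau-\tfrac{q+1+\kappa}2\log_+(\tau\|u\|^2)+C\le C-\log\|u\|\qquad\text{if }\|u\|^2\ge1/T, \tag{8}
$$

$$
g(\lambda,\tau)=\tfrac12\log\tau-F(\tau u^{\mathrm T}\Theta^0u)+o(1)\qquad\text{if }\tau\text{ is bounded}. \tag{9}
$$

Inequality (7) follows from $0\le\rho(x)\le Cx^2$. Equation (9) follows from (c) and $|\rho'(x)|\le C|x|$.

For (8), at most $C\varepsilon T=o(p)$ entries of $w$ exceed $c_\eta\|u\|$ in modulus. By (d), at least $(1-2\eta)p$ entries of $\lambda$ have modulus at least $c_\eta\|u\|$. Now take a finite $\nu'\in(q,\nu]$ and use $\rho(x)\ge\frac{\nu'+1}2\log_+x^2-C$, with $\eta$ so small that $(1-2\eta)(\nu'+1)>q+1$.

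At a point of $\mathcal G(c_0)$, classify the columns as follows.

- $\mathcal P$ contains the $r$ indices with the largest $\|u_h\|$, with ties broken by index. Call these the pivots, and call the other indices $h_1<\cdots<h_m$.
- $\mathcal C=\{h_1,\ldots,h_q\}$.
- Each remaining index belongs to $\mathcal B$ if $g_h>\frac12\log T$, and to $\mathcal D$ otherwise.

Define the score

$$
\Psi=\sum_{h\in\mathcal P\cup\mathcal C}g_h-\sum_{h\in\mathcal D}\Big(\frac12\log T-g_h\Big)-\frac1p\sum_{h=1}^k\delta_h-\chi_p,
\qquad
\chi_p=\sum_{i=1}^q\max_{\delta>0}\Big(\frac i2\log\delta-\frac\delta p\Big).
$$

The $i$th maximum is attained at $\delta=ip/2$, so $\chi_p=\frac12\sum_{i\le q}i\log p+O(1)$. Finally, put

$$
\Phi_0=rL_0-\tfrac12\log\det\Theta^0,\qquad \Phi_1=\cdots=\Phi_r=\Phi_0+\tfrac q2\log(\theta^*/\theta_r^0).
$$

**Lemma 4.** *For every $M$ there is a $K$ with the following property for large $p$. At each point of $\mathcal G(c_0)$ with $\Psi\ge-M$, there is an $l\in\{0,\ldots,r\}$ such that $\Psi\le\Phi_l+o(1)$ and*

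$$
\begin{aligned}
&\tau_h\ge p^{1-o(1)},\quad\|\lambda_h\|^2\le p^{o(1)} &&(h\in\mathcal H_l),\\
&K^{-1}\le\tau_h\le K,\quad\|\lambda_h\|^2\ge\{\theta^0_r-o(1)\}p &&(h\notin\mathcal H_l).
\end{aligned}
$$

*Proof.* Test (6) on a unit vector orthogonal to the $r-1$ largest $u_h$. This shows that each pivot has $\|u_h\|^2\ge1/(2k)$, and hence $g_h\le o(\log p)$ by (8).

Let $\bar\delta=\max(1,\delta_1,\ldots,\delta_k)$. Since $h_q\le r+q$, (7) and $\Psi\ge-M$ give $\bar\delta/p\le C\log\bar\delta+C\log p$. Thus $\bar\delta\le Cp\log p$.

Put $x_h=\log\tau_h/\log p$, $\gamma_h=2g_h/\log p$ and $\xi=\max(0,\max_{h\in\mathcal P}x_h)$. Then $\gamma_h\le x_h\le x_{h-1}+1+o(1)$. For pivots, (7) and (8) give

$$
\gamma_h\le-(q+\kappa)x_h^+-x_h^-+o(1),
$$

where $x^+$ and $x^-$ are the positive and negative parts.

For $i\le q$, let $i'\le i$ be the position of $h_i$ within its run of consecutive non-pivots. Then $\gamma_{h_i}\le\xi+i'+o(1)$. Summing these bounds yields

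$$
\kappa\xi+\sum_{h\in\mathcal P}x_h^-+\sum_{i\le q}(i-i')+\sum_{i\le q}(\xi+i'-\gamma_{h_i})+\sum_{h\in\mathcal D}(\beta-\zeta-\gamma_h)\le-\frac{2\Psi}{\log p}+o(1)\le o(1).
$$

The terms of the third sum are at least $-o(1)$, and all other terms on the left are nonnegative. So every term is $o(1)$. It follows that:

- $x_h=o(1)$ for pivots;
- $i'=i$ and $\gamma_{h_i}=i+o(1)$ for $i\le q$;
- $\gamma_{h_i}\ge\beta-\zeta-o(1)$ for $i>q$.

Because $\beta-\zeta>1$, an index $h_i$ with $i>q$ cannot directly follow a pivot. The non-pivots therefore form a single block $\mathcal H_l$.

On this block $\gamma_h\ge1-o(1)$. By (7) and (8), $\tau_h\ge p^{1-o(1)}$ and $\|u_h\|^2\le p^{-1+o(1)}$, whence $\|\lambda_h\|^2\le p^{o(1)}$. By (6), the square matrix formed by the pivot vectors $u_h$ is within $o(1)$ of an orthogonal matrix. With $v_h=u_h^{\mathrm T}\Theta^0u_h$, this and Hadamard's inequality give

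$$
v_h\ge\theta_r^0-o(1)\quad(h\in\mathcal P),\qquad \prod_{h\in\mathcal P}v_h\ge\det\Theta^0-o(1). \tag{10}
$$

The lower bound on the norms of the pivot columns follows from (b).

Next, $\sum_{h\in\mathcal C}\log\tau_h=q\log\tau_l+\sum_{i\le q}(q+1-i)\log\delta_{l+i}$. By (7) and the definition of $\chi_p$,

$$
\Psi\le\sum_{h\in\mathcal P}g_h+\frac q2\log\tau_l. \tag{11}
$$

Here either $l=0$ and $\tau_l=1$, or $l$ is a pivot. By (8), the right side of (11) is at most $C-C^{-1}\sum_{h\in\mathcal P}|\log\tau_h|$. This confines the precisions of the pivots to an interval $[K^{-1},K]$.

Now (9) applies. It gives $g_h\le L_0-\frac12\log v_h+o(1)$ for each pivot. For $l\ge1$ it also gives $g_l+\frac q2\log\tau_l\le L_q-\frac{q+1}2\log v_l+o(1)$. Inserting these bounds and (10) into (11) yields $\Psi\le\Phi_l+o(1)$. ∎

The score ignores the likelihood and the columns in $\mathcal B$. The next lemma shows that these contribute a common factor.

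**Lemma 5.** *There is a data-dependent number $\mathcal R>0$ such that, for all sufficiently large $K$,*

$$
\mathcal Z(E)\le\mathcal R\exp\{p\sup\nolimits_E\Psi+o(p)\}\qquad\text{for all measurable }E\subset\mathcal G(c_0)\cap\mathcal T, \tag{12}
$$

$$
\mathcal Z(\mathcal S_l)\ge\mathcal R\exp\{p\Phi_l-o(p)\}\qquad\text{for }l=0,\ldots,r. \tag{13}
$$

*Proof.* For $0\le b\le m-q$, split $\Lambda=(A,B)$, where $B$ has columns $B_1,\ldots,B_b$. Let $\mathcal A_b$ be the set of $(A,B,\Sigma)$ in $\mathcal G(c_0+1)$ with all $\|B_i\|\le1$. For $s\in[T,T']^b$, define

$$
\mathcal R(b,s)=f(0)^{pk}e^{p\chi_p}T^{p(m-q-b)/2}\int_{\mathcal A_b}\exp\Big\{\ell+p\sum_{i\le b}g(B_i,s_i)\Big\}\,\mathrm dA\,\mathrm dB\,\Pi(\mathrm d\Sigma).
$$

Let $\mathcal R=\sup_{b,s}\mathcal R(b,s)$, which is positive and finite.

*Upper bound.* There are at most $4^k$ classifications of the columns, and $\mu(\mathcal T)=e^{o(p)}$. It therefore suffices to fix the classification and $\tau$. Let $B$ collect the columns in $\mathcal B$, and let $b=|\mathcal B|$. By (1), the integrand is

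$$
f(0)^{pk}e^{p(\Psi+\chi_p)}T^{p(m-q-b)/2}\exp\Big(\ell+p\sum_{h\in\mathcal B}g_h\Big).
$$

By (7) and (8), each $h\in\mathcal B$ has $\tau_h>T$ and $\|u_h\|^2\le C/T$. Hence $\|\lambda_h\|=o(1)$ and $\|H^{-1}B\|^2\le C\varepsilon$. It remains to replace each $\tau_h>T'$ by $T'$.

Let $\pi_t$ be the law with density $t^{1/2}f(t^{1/2}x)$, and let $\mathcal I=\{x:|x|\le p^\zeta(T')^{-1/2}\}$. In each column of $B$ with $\tau_h>T'$, redraw every entry lying in $\mathcal I$ from $\pi_{T'}$ conditioned on $\mathcal I$. Keep the other entries.

The function $xf(x)$ decreases on $[1,\infty)$, so $\pi_{\tau_h}\le\pi_{T'}$ outside $\mathcal I$. The image of $\pi_{\tau_h}$ under the redrawing is therefore at most $\pi_{T'}/\pi_{T'}(\mathcal I)$. Since $\pi_{T'}(\mathcal I)\ge1-Cp^{-\zeta}$, the cost over all entries is at most $\exp(Ckp^{1-\zeta})=e^{o(p)}$.

The redrawn matrix $B'$ satisfies $\|B'-B\|_F^2\le4kp^{1-\beta-2\zeta}$. Consequently $\Omega$ moves in the distance $d$ by at most

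$$
C(\varepsilon^{1/2}\|B'-B\|_F+\|B'-B\|_F^2)\le\varepsilon p^{-\zeta+o(1)}.
$$

The new point lies in $\mathcal A_b$, and by (3) the log-likelihood changes by at most $p^{1-\zeta+o(1)}$. The integral over $(\Lambda,\Sigma)$ is thus at most $\mathcal R(b,s)\exp\{p\sup_E\Psi+o(p)\}$, where $s$ has entries $\min(\tau_h,T')$, $h\in\mathcal B$. This proves (12).

*Lower bound.* Fix $l$, $b$ and $s$. Match the $r$ positions outside $\mathcal H_l$ with the true factors, giving factor $r$ to position $l$ when $l\ge1$. Choose the precisions as follows.

- A position matched with factor $i$ has precision $t_0/\theta_i^0$, except that $\tau_l=t_q/\theta_r^0$ when $l\ge1$.
- The first $q$ positions of $\mathcal H_l$ have increments $\delta_{l+i}=(q+1-i)p/2$.
- The next $m-q-b$ positions have precision $T$.
- The last $b$ positions of $\mathcal H_l$ hold $B$ and have precisions $s$.

The first $q$ precisions in the block are $O(p^q)=o(T)$. If $m>q$, then $q=\lfloor\beta\rfloor$, and every later increment in the block is at most $CT'p^{-\lfloor\beta\rfloor}$. Hence all increments other than the $q$ prescribed ones sum to $o(p)$.

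Let each $\log\tau_h$ range over an interval of length $1/p$ just below its chosen value. This box has $\mu$-measure at least $p^{-Ck}$. On it, the exponent in (1) is at least its value at the chosen precisions minus $O(k)$.

Take $(A,B,\Sigma)\in\mathcal A_b$ and put $U_A=(\Lambda^0)^\dagger A$. By (6) and $\|B_i\|\le1$, we have $U_AU_A^{\mathrm T}=\mathrm I+o(1)$. There is thus an orthogonal $Q_0$ such that $U_AQ_0$ has the columns of $(U_AU_A^{\mathrm T})^{1/2}$ in the matched positions and zeros elsewhere.

Let $Q$ be any orthogonal matrix with $\|Q-Q_0\|\le n^{-2}$. The matched columns of $AQ$ have $u_h$ within $o(1)$ of the corresponding coordinate vectors. Its other columns have squared norm at most $C\varepsilon$, so their total loss in (7) is $O(k\varepsilon T/p)=o(1)$. The resulting point lies in $\mathcal S_l$ when $K$ is large. By (7) and (9),

$$
\sum_{\text{columns of }AQ}g_h-\frac1p\sum_h\delta_h\ge\Phi_l+\chi_p+\frac{m-q-b}2\log T-o(1).
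$$

These matrices $Q$ have Haar probability at least $\exp(-Ck^2\log p)=e^{-o(p)}$. The likelihood, the set $\mathcal A_b$ and Lebesgue measure are all invariant under $A\mapsto AQ$. Averaging over $Q$ in the integral defining $\mathcal Z(\mathcal S_l)$ gives $\mathcal Z(\mathcal S_l)\ge\mathcal R(b,s)e^{p\Phi_l-o(p)}$. Taking the supremum over $b$ and $s$ proves (13). ∎

*Proof of Theorem 1.* Choose $M$ with $-M<\min(\Phi_0,\Phi_r)-c-1$, and take $K$ large enough for Lemmas 4 and 5. Let $\bar{\mathcal Z}=\int e^\ell\,\mathrm d\Pi$, and let $E$ be the complement of $\bigcup_l\mathcal S_l$.

The bounds in Lemma 4 leave room for a change of $p^{1/4}$ in the squared norms. Hence $\Psi<-M$ on $E^+\cap\mathcal G(c_0)$. Lemma 3 and (12) give

$$
\Pi(E\mid y)\le e^{-p\log p}+e^{-pM+o(p)}\mathcal R/\bar{\mathcal Z}.
$$

By (13), $\bar{\mathcal Z}\ge\mathcal Re^{p\Phi_0-o(p)}$, and statement 1 follows.

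On $\mathcal S_l^+$, the value of $\tau$ determines the block in Lemma 4. Hence $\Psi\le\Phi_l+o(1)$ on $\mathcal S_l^+\cap\mathcal G(c_0)$. Lemmas 3 and 5 give

$$
e^{p\Phi_l-o(p)}\mathcal R/\bar{\mathcal Z}\le\Pi(\mathcal S_l\mid y)\le e^{-p\log p}+e^{p\Phi_l+o(p)}\mathcal R/\bar{\mathcal Z}.
$$

Summing over $l$ and using statement 1 shows that $\bar{\mathcal Z}/\mathcal R=\exp\{p\max_l\Phi_l+o(p)\}$. Therefore

$$
p^{-1}\log\Pi(\mathcal S_l\mid y)=\Phi_l-\max_{l'}\Phi_{l'}+o(1), \tag{14}
$$

which implies statement 2.

For $0<l<r$, move the last $r-l$ columns to the front, together with their precisions. This maps $\mathcal S_l$ bijectively onto $\mathcal S_r$. It preserves $\ell$, $\sum_hg_h$ and Lebesgue measure in $(\Lambda,\log\tau)$. It also preserves the $m$ increments in the redundant block, since that block keeps its predecessor. The other $r$ increments, and $\tau_1^{a_1-a_2}$, remain bounded, with the latter also bounded away from zero. Meanwhile $\tau_k$ changes from at most $K$ to at least $p^{1/2}$. By (1), the posterior density is multiplied by at least $p^{a_2/2}/C$. This proves statement 3. ∎

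## 4. Consequences for inference and computation

Durante (2017) studied the inequalities $\mathrm{pr}(\theta_1\le\theta)\le\cdots\le\mathrm{pr}(\theta_k\le\theta)$ for $\theta$ near zero. Above the threshold, their posterior versions fail as badly as possible. For every small fixed $\theta>0$, Theorem 1 gives $\Pi(\theta_1\le\theta\mid y)\to1$ and $\Pi(\theta_k\le\theta\mid y)\to0$. This holds for the settings recommended there, such as $(a_1,a_2)=(2,3)$, and for any other fixed pair. Keeping only the first $k-r$ columns of a posterior draw retains a vanishing fraction of $\|\Lambda\|_F^2$.

The threshold is a moderate number. Differentiating (2) in $s$ gives $\log\theta^*=q^{-1}\int_0^q\log t_s\,\mathrm ds$. For finite $\nu$, Jensen's inequality gives $2tF'(t)\le(\nu+1)t/(\nu+t)$, so $t_s\ge s+1$. Thus $\theta^*\ge4/e$ in all cases. For $\nu=3$ and $q=1$, numerical integration gives $\theta^*\approx3.6$. Unit loading variances, as in the simulation design of Durante (2017), therefore fall in the ordered regime. With $\nu=3$ and $q=1$, doubling the same data moves them to the reversed regime.

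In a simplified model, the same threshold applies when variables outnumber observations.

**Corollary 6.** *Let $\nu=\infty$ and let $\Sigma=\Sigma^0=\mathrm I_p$ be known. Assume (C1), and assume (C2)–(C3) with $n$ and $p$ interchanged. For any $a_1,a_2>0$, the probability $\Pi(\theta_1<\theta_k\mid y)$ tends in probability to one if $\theta_r^0>(q+1)^{1+1/q}/e$, and to zero under the opposite strict inequality.*

*Proof.* Given the column variances, the $n\times p$ data matrix has the law of $\sum_h\theta_h^{1/2}x_hz_h^{\mathrm T}+G$. Here $x_h\in\mathbb R^n$, $z_h\in\mathbb R^p$ and $G$ have independent standard Gaussian entries. Its true law has the same form, with variances $\theta^0_1,\ldots,\theta^0_r$. Transposition interchanges $n$ and $p$ and leaves the posterior of the variances unchanged. Apply Theorem 1 to the transposed data. ∎

Simulation need not reveal the reversal. At a fixed truncation, the Gibbs sampler of Bhattacharya and Dunson (2011) updates the increments $\delta_h$ one at a time. Difficulty in moving between orderings is familiar for stick-breaking mixtures (Papaspiliopoulos and Roberts, 2008). Here the standard bottleneck argument (Levin and Peres, 2017, Chapter 7) shows that the chain can be trapped in an ordering of exponentially small posterior mass.

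**Corollary 7.** *Assume (C1)–(C3) and $\theta^0_r>\theta^*$. Consider a Markov chain each of whose steps preserves the posterior, possibly augmented by latent variables, and changes at most one $\delta_h$. Fix $c>0$, take $K$ sufficiently large, and start the chain from the posterior conditioned on $\mathcal S_r$. With probability tending to one over $\Lambda^0$ and $y$, the chain satisfies $\theta_1>\theta_k$ throughout its first $e^{cp}$ steps with probability at least $1-e^{-p}$. In contrast,*

$$
\Pi(\theta_1>\theta_k\mid y)=(\theta^*/\theta_r^0)^{qp/2}e^{o(p)}.
$$

*Proof.* Put $c_1=1+\frac q2\log(\theta_r^0/\theta^*)$, and apply Theorem 1 with $c+c_1+1$ in place of $c$. The display follows from statement 1 and (14), which also gives $\Pi(\mathcal S_r\mid y)\ge e^{-c_1p}$.

At every step, the law of the chain has density at most $e^{c_1p}$ with respect to the posterior. By a union bound, the chain stays in $\bigcup_l\mathcal S_l$ for $e^{cp}$ steps with probability at least $1-e^{-p}$.

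A single step cannot lead from $\mathcal S_r$ to $\mathcal S_l$ with $l<r$. It would have to raise $\delta_{l+1}$ from at most $K^2$ to at least $p^{1/2}/K$, leaving the other increments fixed. That would raise $\tau_k$, whereas $\tau_k$ must fall from at least $p^{1/2}$ to at most $K$. ∎

## 5. Discussion

In the regime studied here, prior ordering is inherited by the posterior when the weakest factor has loading variance below $\theta^*$, and it is reversed above $\theta^*$. No tuning of the fixed shapes $a_1$ and $a_2$ moves this boundary. The covariance matrix is still learned in both cases, by Lemma 2. What fails is the interpretation of the column index.

The effective control is the rate parameter of $\delta_1$, which is conventionally set to one. If $\delta_1\sim\mathrm{Ga}(a_1,b_1)$, a change of units in Theorem 1 turns the threshold into $b_1\theta^*$. The rate $b_1$ should therefore be chosen with the scale of the data in mind.

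The results do not cover the critical case $\theta_r^0=\theta^*$, integer $\beta$, or $\nu\le q$. They also leave open sparse loadings, hyperpriors on the shapes, adaptive truncation, and the complete model when $p$ is comparable to or larger than $n$.
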